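# Two-Stage Stochastic Knapsack with independent on-off weights is hard to approximate within almost polynomial factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Two-Stage Knapsack problem in which the weights are independent and each item either has one known size or weighs nothing. Kosuch proposed this on-off model as a special case that might admit good approximation ratios. We show that it is as hard to approximate as every constraint satisfaction problem of fixed arity, over arbitrary alphabets. Hence, for every $\epsilon>0$, no polynomial-time algorithm achieves the ratio $2^{-(\log n)^{1-\epsilon}}$ on $n$ items unless P = NP. Under the Sliding Scale Conjecture the bound becomes $n^{-\delta}$ for some $\delta>0$. The hard instances have unit first-stage rewards and polynomially bounded integer sizes. Their penalties are exponentially large and their probabilities exponentially small, both written in binary.

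For arbitrary on-off instances we give an algorithm with ratio $\Omega(n^{-2/3})$. A second algorithm obtains an $\Omega(\epsilon^2)$ fraction of the optimum if its capacity is enlarged by a factor $1+\epsilon$.

**Keywords:** two-stage stochastic programming, stochastic knapsack problem, on-off items, non-approximation, approximation algorithms

## 1. Introduction

A limited resource must often be promised to customers before their demands are known. In the Two-Stage Knapsack problem ($TSKP$), items are accepted while their weights are still random. Once the weights are revealed, accepted items may be removed at a penalty and others added at a reduced reward. The final selection must respect the capacity.

Kosuch [1] initiated the study of the approximability of this problem. For a list of $K$ scenarios, she showed that the ratio $K^{-1/2+\epsilon}$ cannot be achieved unless P = NP. Her reduction uses one scenario for each constraint of a multiply-constrained knapsack problem, so it relies on arbitrary dependence between the weights. For independent weights she gave a $\frac1n$-approximation algorithm. She named on-off items as a case in which better ratios might be possible, and suggested adapting the techniques that succeed for other stochastic knapsack problems.

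There are good reasons to expect this case to be easy. An on-off weight is described by two numbers, there is a single capacity constraint, and there is no dependence in which to store a combinatorial structure. Our main result is that the problem nevertheless encodes every constraint satisfaction problem of fixed arity, including Label Cover (Theorem 4.1). Corollary 4.2 then rules out the following ratios:

- $2^{-(\log n)^{1-\epsilon}}$ for every $\epsilon>0$, if P ≠ NP;
- $n^{-\delta/\log\log n}$ for some $\delta>0$, under the Exponential Time Hypothesis;
- $n^{-\delta}$ for some $\delta>0$, if P ≠ NP and the Sliding Scale Conjecture holds.

The reduction uses exponentially large penalties and exponentially small probabilities. It does not rely on rewards and penalties nearly cancelling: the good solutions pay almost no expected penalty.

The mechanism is as follows. In our instances the cost of an overload is governed by the item that is cheapest to remove. If there are many such items, of two coprime sizes, they can fill the space left by another item in exact multiples of a common unit. They thereby detect whether the size of that item is slightly above or slightly below a multiple of the unit. We choose the units so that this test computes the sign of an inner product, and such signs can express the consistency of partial assignments.

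We complement the lower bound with two algorithms for on-off items with arbitrary penalties (Theorem 5.1). The first improves the ratio $\frac1n$ to $\Omega(n^{-2/3})$. The second obtains a constant fraction of the optimum once the capacity is enlarged by any fixed percentage. For general independent discrete weights, we show that the exponent in the ratio $\frac1n$ is optimal unless P = NP.

The closest other work concerns the chance-constrained knapsack problem, in which the overload probability must be at most $p$. Kleinberg, Rabani and Tardos [2] approximated it for on-off items within a factor $O(\log\frac1p)$, and within $O(1/\epsilon)$ with capacity enlarged by $1+\epsilon$. We use their effective bandwidths in Section 5.3. Approximation schemes that relax both the capacity and the probability were developed in [3, 4, 5]. De [6] kept the capacity exact for several classes of distributions, and remarked that he knew of no hardness results beyond those inherited from the deterministic problem. See [7] for a recent overview that includes adaptive models. These models have no item-dependent removal penalties, which are what drives our reduction.

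Section 2 states the problem and some of its properties. Section 3 encodes constraints by fractional parts, and Section 4 derives the non-approximability results. Section 5 contains the algorithms, and Section 6 treats general independent weights.

## 2. Mathematical Formulation

We are given a capacity $c>0$ and $n$ items. Item $i$ has a first-stage reward $r_i$, a second-stage reward $\bar r_i$ and a removal penalty $d_i$, where $0<\bar r_i<r_i<d_i$. The weights $\chi_i$ are independent. Except in Section 6 they are *on-off*: with probability $p_i>0$ the item is *on* and weighs $s_i>0$, and otherwise it weighs $0$. We call $s_i$ its *size*. All data are rational and written in binary. For a vector $v$ we write $v(A)=\sum_{i\in A}v_i$.

**Two-Stage Knapsack problem**

$$
(TSKP)\qquad OPT=\max_{S\subseteq\{1,\dots,n\}} f(S),\qquad f(S)=r(S)+\mathbb E\Big[\max_{T:\ \chi(T)\le c}\big(\bar r(T\setminus S)-d(S\setminus T)\big)\Big].
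$$

**Definition 2.1.** *A $\gamma(n)$-approximation algorithm runs in polynomial time and returns a first-stage solution $S$ with $f(S)\ge\gamma(n)\,OPT$.*

### 2.1. Properties of the TSKP

*Property 1.* Let $g(S)$ be the value of $S$ when only removals are allowed, that is, when $T\subseteq S$. Every subset of a set that fits also fits. Hence

$$g(S)\le f(S)\le g(S)+f(\emptyset),$$

and $g(S\cup S')\le g(S)+g(S')$ for disjoint $S$ and $S'$.

*Property 2.* In [1] all weights are strictly positive. If the sizes and the capacity are integers, we may replace the weight $0$ by $\frac1{2n}$ and the capacity by $c+\frac12$ without changing which sets fit. Our lower bounds therefore hold under that convention too.

*Property 3.* Suitable probabilities and penalties turn the $TSKP$ into a problem about forbidden subsets. Suppose each item is described by three positive integers: a size $s_i$, a *rarity* $a_i$ and a *level* $L_i$. Put $M=4^{n+1}$ and

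$$r_i=1,\qquad \bar r_i=\frac1{4n},\qquad p_i=M^{-2a_i},\qquad d_i=M^{2L_i+1}.\tag{1}$$

Call a set $A$ *critical* if $s(A)>c$ and $a(A)\le\min_{i\in A}L_i$.

**Proposition 2.2.** *Assume (1). If $S$ contains a critical set, then $f(S)<0$. Otherwise $|S|-\frac14\le f(S)\le|S|+\frac14$.*

*Proof.* Additions earn at most $\frac14$, which gives the upper bound.

Let $A\subseteq S$ be critical, with least level $L$. With probability at least $M^{-2L}$ all its items are on, and then one of them must be removed. The expected penalty is thus at least $M>n+\frac14$, so $f(S)<0$.

Now suppose that $S$ contains no critical set. Remove an on-item $i$ whenever the on-items of $S$ with level at least $L_i$ have total size above $c$. The remaining items fit, as one sees by considering a remaining on-item of least level.

If $i$ is removed, then some set $A\subseteq S$ with $s(A)>c$ and least level $L_i$ is entirely on. Every such set has $a(A)\ge L_i+1$, so this happens with probability at most $2^nM^{-2L_i-2}$. The total expected penalty is at most $n2^n/M\le\frac14$. □

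## 3. From constraint satisfaction to fractional parts

An instance $\Phi$ of $q$-$CSP$ consists of variables over a finite alphabet and of constraints on at most $q$ variables each. A constraint is given by the list of its satisfying assignments, and the alphabet is part of the input. Let $N$ be the size of $\Phi$, and let $\mathrm{opt}(\Phi)$ be the largest number of simultaneously satisfiable constraints. We assume $\mathrm{opt}(\Phi)\ge1$.

Following Feige et al. [8], form a graph $\Gamma$ with one vertex for each pair of a constraint and an assignment satisfying it. Two vertices are adjacent if they give different values to a common variable. The independence number of $\Gamma$ is $\mathrm{opt}(\Phi)$, and an independent set yields an assignment satisfying at least as many constraints as it has vertices. Number the vertices $1,\dots,V$.

### 3.1. Adjacency as the sign of an inner product

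The first step is a sign representation in the sense of Paturi and Simon [9]. Adding rational functions and clearing denominators is a device of Beigel, Reingold and Spielman [10].

**Proposition 3.1.** *For fixed $q$ there is a constant $D$ such that one can compute, in polynomial time, vectors $x_u,y_u\in\mathbb Z^D$ $(u=1,\dots,V)$ with entries of absolute value at most $B=N^{O(1)}$ and with the following property. The number $F(u,v)=\langle x_u,y_v\rangle$ is zero if $u=v$, positive if $u$ and $v$ are adjacent, and negative otherwise.*

*Proof.* Identify variables and values with integers in $\{1,\dots,N\}$. Describe each vertex by its number and by $q$ variable–value pairs, repeating a pair if necessary. For $\pi=(j,j')\in\{1,\dots,q\}^2$, let $X_\pi$ be the squared difference between the $j$th variable of $u$ and the $j'$th variable of $v$. Let $Y_\pi$ be the squared difference between their values. Define

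$$F(u,v)=(u-v)^2\Big(2\sum_\pi\frac{Y_\pi}{1+4q^2N^2X_\pi}-1\Big)\prod_\pi\big(1+4q^2N^2X_\pi\big).$$

If $u$ and $v$ are adjacent, some $\pi$ has $X_\pi=0$ and $Y_\pi\ge1$, so the sum is at least $1$. Otherwise every summand is at most $1/(4q^2)$, so the sum is at most $\frac14$. Thus $F$ has the required signs.

After cancellation, $F$ is a polynomial of degree at most $2q^2+2$ in the $4q+2$ numbers describing $u$ and $v$. Its coefficients are integers of absolute value $N^{O(1)}$. Let $y_v$ list the monomials of at most this degree in the numbers describing $v$, and let $x_u$ list their coefficients in $F$. □

### 3.2. Adjacency as the sign of a rounding error

We need one fact from sieve theory, a weak form of Iwaniec's bound [11] on Jacobsthal's function.

> There is an absolute constant $C$ such that, if a positive integer $\Pi$ has $\omega$ distinct prime factors, then any $C(\omega+1)^3$ consecutive integers include one that is coprime to $\Pi$.

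Put $m=4V$ and $\eta=1/(128V)$.

**Proposition 3.2.** *For fixed $q$ one can compute, in polynomial time, integers $P,Z\ge2$, integers $\nu_1,\dots,\nu_V\in[P/2,2P]$, and sets $T_1,\dots,T_V$, each consisting of $m$ pairwise coprime positive integers. All these numbers are $N^{O(1)}$, and for all $u,v$ and all $z\in T_v$:*

1. *$Z\le\nu_uz/\nu_v\le8Z$.*
2. *If $u\ne v$, then $\nu_uz/\nu_v=I+\varphi$ with $I\in\mathbb Z$ and $0<|\varphi|\le\eta$. Moreover, $\varphi>0$ if and only if $u$ and $v$ are adjacent.*

*Proof.* We first write the vectors of Proposition 3.1 as strings of digits, as in Kronecker substitution. Let $Q=(DB^2+1)/\eta$ and $W=16D^2B^2Q$, and put

$$\tau_u=1+\frac1Q\sum_{j=1}^Dx_{u,j}W^{-j},\qquad \sigma_v=W^{D+1}+\sum_{j=1}^Dy_{v,j}W^j.$$

Then $\tau_u\in[0.9,1.1]$, and $\sigma_v$ is an integer in $[W^{D+1}/2,\,2W^{D+1}]$.

Expand the product $\tau_u\sigma_v$. The terms with a positive power of $W$ are integers, because $Q$ divides $W$. The terms with $W^0$ add up to $F(u,v)/Q$. The remaining terms have total absolute value at most $D^2B^2/(QW)\le1/(16Q)$. Hence $\tau_u\sigma_v$ is within $1/(16Q)$ of $\mathbb Z+F(u,v)/Q$.

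Since $F(v,v)=0$, there is a positive integer $z_v$ with $|z_v-\tau_v\sigma_v|\le1/(16Q)$. As $\tau_u/\tau_v\le2$, the number $\tau_uz_v/\tau_v$ is within $3/(16Q)$ of $\mathbb Z+F(u,v)/Q$.

Next we replace the $\tau_v$ by integers. Let $z^*=\max_vz_v$ and $P=40Q(z^*)^2$. Choose $\nu_v\equiv1\pmod{z_v}$ with $P\tau_v\le\nu_v<P\tau_v+z_v$. Then $\nu_v\in[P/2,2P]$, $\gcd(\nu_v,z_v)=1$, and

$$\Big|\frac{\nu_u}{\nu_v}-\frac{\tau_u}{\tau_v}\Big|\,z_v\le\frac{2(z^*)^2}{P}=\frac1{20Q}.$$

So $\nu_uz_v/\nu_v$ is within $1/(4Q)$ of $\mathbb Z+F(u,v)/Q$. For $u\ne v$ we have $1\le|F(u,v)|\le DB^2$, which proves statement 2 for $z=z_v$. It follows for every $z=z_v+j\nu_v$ as well, since this adds the integer $j\nu_u$ to $\nu_uz/\nu_v$.

We take $T_v$ among the numbers $z_v+j\nu_v$ with $J\le j<2J$, where $J=C'(mP)^4$ for a large integer constant $C'$. As $z_v\le\nu_v$, statement 1 holds with $Z=JP/2$.

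Choose the elements of $T_v$ one at a time, and let $\Pi$ be the product of those already chosen. It has $\omega\le m\log_2(4JP)$ distinct prime factors, and it is coprime to $\nu_v$. Take $j_0$ with $z_v+j_0\nu_v\equiv0\pmod\Pi$. Then $z_v+j\nu_v$ is coprime to $\Pi$ exactly when $j-j_0$ is. For large $C'$ we have $J\ge C(\omega+1)^3$. A suitable $j$ therefore exists, and exhaustive search finds it in polynomial time. □

## 4. Non-approximability results for the TSKP with on-off weights

**Theorem 4.1.** *Fix $q$. From an instance $\Phi$ of $q$-$CSP$ one can compute, in polynomial time, a positive integer $U$ and an on-off instance of the $TSKP$ such that:*

1. *$OPT\ge U\cdot\mathrm{opt}(\Phi)-\frac14$.*
2. *Every first-stage solution $S$ can be converted in polynomial time into an assignment satisfying at least $f(S)/U-1$ constraints.*

*The instance has the form (1), and its sizes and capacity are polynomially bounded integers.*

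*Proof.* Take the numbers of Proposition 3.2 and put $H=128PVZ$. For each vertex $v$, choose a multiple $b_v=h_v\nu_v$ of $\nu_v$ in the interval $[H+4Pv,\ H+4Pv+2P)$. Then $H\le b_v\le2H$. For $u<v$ we have $2P\le b_v-b_u\le4PV$, and therefore

$$\frac\eta Z\le\frac{b_v}{b_u}-1\le\frac1{32Z}.\tag{2}$$

Define

$$\theta_v=HZ\nu_v,\qquad\Theta=\max_v\theta_v,\qquad c=4\Theta^3,\qquad\mu=m\Theta.$$

For every vertex $v$ and every $z\in T_v$, create $\mu$ items of *type* $(v,z)$. Their size, rarity and level are

$$s=\Big\lfloor\frac{cz}{\theta_v}\Big\rfloor,\qquad a=h_vz,\qquad L_v=h_v(\theta_v+1)-1.$$

Complete the instance by (1). Each vertex has $U=m\mu$ items, so $n=VU$. All these integers are $N^{O(1)}$, and hence the probabilities and penalties have polynomially many bits. The levels increase with $v$, because $L_v=HZb_v+h_v-1$ and $1\le h_v\le2H\le HZ$.

To analyse a set $A$ of items, let $u$ be the least vertex that has an item in $A$. The least level in $A$ is then $L_u$. We measure an item of type $(v,z)$ in the units of $u$:

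$$\hat s=\frac{\theta_uz}{\theta_v}=\frac{\nu_uz}{\nu_v},\qquad \hat a=\frac a{h_u}=\frac{b_v}{b_u}\,\hat s.$$

If $v=u$, then $\hat s=\hat a=z$. If $v>u$, then (2) and $Z\le\hat s\le8Z$ give

$$\eta\le\hat a-\hat s\le\tfrac14.\tag{3}$$

Since $a(A)$ is an integer,

$$a(A)\le L_u\iff\hat a(A)<\theta_u+1.\tag{4}$$

**Claim 1.** *The items of an independent set of $\Gamma$ contain no critical set.*

*Proof of the claim.* Let $A$ be a set of such items with $s(A)>c$. Sizes were rounded down, so $\hat s(A)>\theta_u$.

For an item of $u$ we have $\hat a=\hat s\in\mathbb Z$. Any other item of $A$ belongs to a non-neighbour of $u$. Its $\hat s$ thus lies below an integer by at most $\eta$, and (3) gives $\hat a\ge\lceil\hat s\rceil$. Therefore

$$\hat a(A)\ge\sum_{i\in A}\lceil\hat s_i\rceil\ge\theta_u+1.$$

By (4), $A$ is not critical. □

Call a vertex *heavy* in $S$ if at least two of its types each have at least $\Theta$ items in $S$.

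**Claim 2.** *If two adjacent vertices are heavy in $S$, then $S$ contains a critical set.*

*Proof of the claim.* Let the vertices be $u<v$, and take one item of $v$ from $S$. In the units of $u$ it has $\hat s=I+\varphi$, with $0\le I\le8Z$ and $0<\varphi\le\eta$. Since $\nu_v\hat s$ is an integer, $\varphi\ge1/\nu_v\ge1/\Theta$.

Let $(u,z)$ and $(u,z')$ be two types that make $u$ heavy. The numbers $z$ and $z'$ are coprime and at most $8Z$, while

$$\theta_u-I\ge128Z^2-8Z\ge zz'.$$

Hence $\theta_u-I=kz+k'z'$ for some nonnegative integers $k$ and $k'$, and clearly $k+k'\le\Theta$.

Let $A\subseteq S$ consist of the chosen item of $v$, of $k$ items of type $(u,z)$ and of $k'$ items of type $(u,z')$. Then $\hat s(A)=\theta_u+\varphi$, so

$$s(A)\ge c\Big(1+\frac\varphi{\theta_u}\Big)-|A|\ge c+4\Theta-(\Theta+1)>c.$$

By (3), $\hat a(A)\le\theta_u+\eta+\frac14<\theta_u+1$. By (4), $A$ is critical. □

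Claim 1 and Proposition 2.2 prove statement 1.

For statement 2, compute the heavy vertices of $S$. If they are not independent, then $f(S)<0$ by Claim 2 and any assignment will do. Otherwise, let $h$ be their number. They yield an assignment satisfying at least $h$ constraints. A vertex that is not heavy has at most $\mu+m\Theta\le2\mu$ items in $S$, so

$$f(S)\le|S|+\tfrac14\le hU+2\mu V+\tfrac14\le(h+1)U.$$

This proves statement 2. □

The *Exponential Time Hypothesis* says that 3-SAT on $t$ variables cannot be solved in time $2^{o(t)}$. Of the *Sliding Scale Conjecture* [12] we use the following case: for some $q$ and some $\delta_0>0$, it is NP-hard to distinguish satisfiable $q$-$CSP$ instances from those in which at most an $N^{-\delta_0}$ fraction of the constraints can be satisfied.

**Corollary 4.2.** *The $TSKP$ with independent on-off weights has no approximation algorithm with ratio*

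1. *$2^{-(\log n)^{1-\epsilon}}$, for any fixed $\epsilon\in(0,1)$, if P ≠ NP;*
2. *$n^{-\delta/\log\log n}$, for some $\delta>0$, under the Exponential Time Hypothesis;*
3. *$n^{-\delta}$, for some $\delta>0$, if P ≠ NP and the Sliding Scale Conjecture holds.*

*Proof.* One constraint can always be satisfied. By Theorem 4.1, a $\gamma(n)$-approximation algorithm therefore lets us satisfy at least

$$\max\{1,\ \gamma(n)\,\mathrm{opt}(\Phi)-2\}\ge\tfrac13\gamma(n)\,\mathrm{opt}(\Phi)$$

constraints. Here $n=N^{O(1)}$, with an exponent depending only on $q$. This gives statement 3.

Dinur et al. [13] proved that for every $\epsilon>0$ there is a $q$ for which it is NP-hard to distinguish satisfiable $q$-$CSP$ instances from those with satisfiable fraction at most $2^{-(\log N)^{1-\epsilon/2}}$. Since $(\log n)^{1-\epsilon}=o\big((\log N)^{1-\epsilon/2}\big)$, statement 1 follows.

For statement 2 we use the PCP theorem [14] and parallel repetition [15]. For any $\ell$, they map a 3-SAT formula on $t$ variables to a $2$-$CSP$ instance in time $t^{O(\ell)}$. The instance is satisfiable if the formula is, and otherwise its satisfiable fraction is $2^{-\Omega(\ell)}$. Take $\ell=\lceil\sqrt t\,\rceil$. Then $\log n=O(\sqrt t\log t)$, so $\log n/\log\log n=O(\ell)$. For small enough $\delta$, the assumed algorithm would decide the formula in time $2^{o(t)}$. □

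**Remark.** The proof of Theorem 4.1 works for every polynomially bounded $\mu\ge m\Theta$, and $c$ does not depend on $\mu$. For fixed $\zeta>0$ we may thus arrange that $c<n^\zeta$. Enlarging the capacity by a factor $1+n^{-\zeta}$ then changes nothing, because the sizes are integers. Corollary 4.2 therefore survives such an enlargement, with $\delta$ depending on $\zeta$.

## 5. Approximation algorithms for on-off weights

**Theorem 5.1.** *Consider the $TSKP$ with independent on-off weights and arbitrary penalties.*

1. *There is an $\Omega(n^{-2/3})$-approximation algorithm.*
2. *For $\epsilon\in(0,1]$ one can compute, in time polynomial in the input size and $1/\epsilon$, a first-stage solution whose value for capacity $(1+\epsilon)c$ is $\Omega(\epsilon^2)\,OPT$. Here $OPT$ refers to capacity $c$.*

Scale the instance so that $c=1$. We will partition the items into classes $\mathcal C$. With $g^*(\mathcal C)=\max_{S\subseteq\mathcal C}g(S)$, Property 1 gives

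$$OPT\le f(\emptyset)+\sum_{\mathcal C}g^*(\mathcal C).\tag{5}$$

We say that a term of (5) is *recovered with loss $\ell$* if we can compute a solution, together with a lower bound on its value that is at least $1/\ell$ times that term. If all terms are recovered, the solution with the best lower bound has value at least $OPT$ divided by the sum of the losses.

For a set $S$, fix an optimal removal rule, and let $\kappa_i$ be the probability that $i$ is kept given that it is on. Then

$$g(S)=\sum_{i\in S}\big(r_i-(1-\kappa_i)p_id_i\big),\qquad\sum_{i\in S}\kappa_ip_is_i\le1.\tag{6}$$

If $S$ maximizes $g$ within a class, every term of the first sum is nonnegative, since an item with a negative term could be omitted. Call $i$ *expensive* if $s_i\le1$ and $p_id_i\ge2r_i$. Expensive items of a maximizer thus have $\kappa_i\ge\frac12$.

### 5.1. Additions and inexpensive items

**Proposition 5.2.** *The term $f(\emptyset)$ and the term of the class of all inexpensive items can be recovered with loss $O(1)$.*

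*Proof.* With an empty first stage, the items that are off contribute $\sum_i(1-p_i)\bar r_i$. The items that are on contribute at most the maximum of $\sum_ip_i\bar r_iy_i$ subject to $\sum_ip_is_iy_i\le1$ and $0\le y\le1$, where $y_i=0$ if $s_i>1$.

Take an optimal $y$ and mark each on-item independently with probability $y_i$. Marked items of total size $\sigma$ can be split into at most $2\sigma+1$ sets that fit, and we add the best of these sets. Given that $i$ is marked, $\mathbb E\sigma\le2$. By Jensen's inequality we earn at least a fifth of the maximum. This recovers $f(\emptyset)$.

For the second term, let $\Delta=\sum_i\max\{0,r_i-p_id_i\}$. This value is attained by accepting the items with a positive term and removing them whenever they are on. By (6), $g(S)\le\Delta+\sum_i\kappa_ir_i$, where $\kappa_i=0$ if $s_i>1$. The last sum is at most the value of the fractional knapsack problem on the inexpensive items with $s_i\le1$, with weights $p_is_i$ and budget $1$.

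Separate the sizes above $\frac12$ from the others, and run the greedy algorithm on each part with budget $\frac18$. A constant fraction of the fractional value is attained either by a single item, which always fits, or by a set $S'$ from one part with $\sum_{S'}p_is_i\le\frac18$.

In $S'$, remove all on-items whenever there is an overload. Given that $i$ is on, an overload requires the other items to weigh more than $\frac12$. This has probability at most $\frac14$. As $p_id_i<2r_i$, we get $g(S')\ge r(S')/2$. □

### 5.2. Expensive items of similar size

**Proposition 5.3.** *The term of the class of expensive items with sizes in $(\frac1{k+1},\frac1k]$ can be recovered with loss $O(k)$, in time polynomial in the input size and $k$.*

*Proof.* Order the items by nonincreasing penalty. An optimal removal rule keeps the first $k$ on-items. For a set $A$, let $\mu_i(A)$ be the sum of $p_j$ over the items $j\in A$ that precede $i$. Call $A$ *safe* if

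$$p_id_i\big(6\mu_i(A)/k\big)^k\le r_i\qquad\text{for all }i\in A.$$

The probability that at least $k$ predecessors of $i$ in $A$ are on is at most $\mu_i(A)^k/k!\le(e\mu_i(A)/k)^k$. A safe set therefore has $g(A)\ge r(A)/2$.

A safe set with at least half the largest possible reward is found by dynamic programming, as in [16]. Round the rewards down to multiples of $\frac1{2n}$ times the largest reward in the class. Then scan the items in order, storing for each rounded total the least $p(A)$ of a safe set.

It remains to split a maximizer $S$ of $g$ into $O(k)$ safe sets. Since $\sum_S\kappa_ip_i\le k$, we have $p(S)\le2k$. Colour $S$ in order with $k+1$ colours, so that each item avoids the colours of its $k$ most probable predecessors, or of all of them if there are fewer.

Let $A$ be the colour class of $i$, and suppose $\mu_i(A)>0$. Deal the predecessors of $i$ in $S$ cyclically into $k$ groups, in order of nonincreasing probability. The first $k$ of them are not in $A$, so every group has total probability at least $\mu_i(A)/k$, a number that is at most $2$. Item $i$ is not kept if every group contains an on-item. Hence

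$$\frac{r_i}{p_id_i}\ge1-\kappa_i\ge\big(1-e^{-\mu_i(A)/k}\big)^k\ge\Big(\frac{\mu_i(A)}{3k}\Big)^k.$$

Finally, split $A$ into 18 parts, placing each item in turn in the part of least total probability. The part $A'$ containing $i$ has $\mu_i(A')\le\mu_i(A)/18$, so all parts are safe. □

### 5.3. Small expensive items and an enlarged capacity

**Proposition 5.4.** *Let $\epsilon\le\frac1{20}$. The term of the class of expensive items with $s_i\le\epsilon$ can be recovered with loss $O(1/\epsilon)$ by a solution that uses capacity $1+4\epsilon$.*

*Proof.* Let $S$ be a maximizer of $g$ in the class. Its expected penalty is at most $r(S)$, and $\sum_Sp_is_i\le2$ by (6). By trying polynomially many values, we may assume that we know $R$ with $R\le r(S)\le2R$.

Number the items by nonincreasing $\rho_i=d_i/s_i$. Define the effective bandwidths $\beta_j$ (cf. [2]) and parameters $t_i$ by

$$\beta_j(t)=\frac1t\ln\mathbb E\,e^{t\chi_j},\qquad\beta_j(0)=p_js_j,\qquad t_i=\max\Big\{1,\ \frac{\ln(8\rho_i/R)}{1+2\epsilon}\Big\}.$$

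From $(e^{ts}-1)/t=\int_0^se^{tx}dx$ and the concavity of the logarithm we get

$$\beta_j(t+\xi)\le e^{\xi\epsilon}\beta_j(t)\qquad(t,\xi\ge0).\tag{7}$$

We claim that the indicator vector of $S$ is feasible for the linear program

$$\max\sum_ir_ix_i\quad\text{s.t.}\quad\sum_ip_is_ix_i\le2,\qquad\sum_{j<i}\beta_j(t_i)x_j\le4\ \ \forall i,\qquad0\le x\le1.\tag{8}$$

Fix $i$ and let $\xi=\ln(64/\epsilon)$, so that $e^{(\xi+1)\epsilon}\le2$. If $t_i<\xi+1$, the $i$th constraint follows from (7) at $t=0$.

Otherwise put $t=t_i-\xi\ge1$, so that $e^{t(1+2\epsilon)}\le\epsilon\rho_i/(8R)$. Add up the weights of the items $j\in S$ with $j<i$, and stop if the sum reaches $1+\epsilon$. Reaching this value forces a penalty of at least $\epsilon\rho_i$, so it has probability at most $2R/(\epsilon\rho_i)$. Write $\beta=\sum_{j\in S,\,j<i}\beta_j(t)$. Optional stopping for the martingale $\prod_je^{t(\chi_j-\beta_j(t))}$ gives

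$$1\le\frac{2R}{\epsilon\rho_i}\,e^{t(1+2\epsilon)}+e^{t(1+\epsilon-\beta)}\le\frac14+e^{t(1+\epsilon-\beta)}.$$

Thus $\beta\le2$, and (7) proves the claim.

Let $x$ be optimal for (8). Form a set $A$ by taking each $i$ independently with probability $\epsilon x_i/8$. Put $w_i=\sum_{j\in A,\,j<i}\beta_j(t_i)$, and accept the items $i\in A$ with $w_i\le\epsilon$.

In the second stage, remove an on-item if its accepted predecessors weigh more than $1+3\epsilon$. The remaining weight is at most $1+4\epsilon$. By Markov's inequality for the exponential moment, the expected penalty of an accepted item $i$ is at most

$$p_id_i\,e^{t_i(w_i-1-3\epsilon)}\le p_id_i\,e^{-t_i(1+2\epsilon)}\le p_is_iR/8.$$

Whatever the guess $R$, the value of the solution is therefore at least

$$\sum_{i\in A}\Big(r_i\Big(1-\frac{w_i}\epsilon\Big)-\frac{p_is_iR}8\Big).$$

For the correct guess, (8) shows that the expectation of this bound is at least $\frac\epsilon8\big(\frac R2-\frac R4\big)=\epsilon R/32$. The bound is a multilinear quadratic polynomial in the indicators of $A$, so the method of conditional expectations applies. Computing the $\beta_j(t_i)$ to polynomial precision, rounded upwards, affects only the constants. □

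*Proof of Theorem 5.1.* Fix an integer $k_0$. Partition the items into the inexpensive ones, the classes of Proposition 5.3 for $k<k_0$, and the expensive items of size at most $1/k_0$. All terms of (5) except the last are recovered with total loss $O(k_0^2)$.

For statement 1, take the $k_0$ most rewarding items of the last class, or all of them if there are fewer. They always fit, so the loss is at most $n/k_0$. Choose $k_0=\lceil n^{1/3}\rceil$.

For statement 2, choose $k_0=\lceil20/\epsilon\rceil$ and apply Proposition 5.4 with $1/k_0$ in place of $\epsilon$. □

## 6. The case of general independently, discretely distributed weights

If a weight may take many values, a graph can be encoded directly. This shows that the $\frac1n$-approximation algorithm of [1, Proposition 6.1] is essentially optimal, and that statement 1 of Theorem 5.1 does not extend to this case.

**Proposition 6.1.** *Unless P = NP, the $TSKP$ with independent weights having at most $n$ outcomes each has no $n^{-1+\epsilon}$-approximation algorithm, for any $\epsilon>0$.*

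*Proof.* Take a graph with $n$ vertices and edges numbered $1,\dots,m$. Create one item for each vertex, and put

$$M=4n^{n+1},\qquad c=8m-1,\qquad r_i=1,\qquad\bar r_i=\frac1{4n},\qquad d_i=M^{16m+1}.$$

For edge $j$, give one endpoint the possible weight $4m+j$ and the other the possible weight $4m-j$. A possible weight $x$ has probability $M^{-2x}$, and the remaining probability goes to the weight $0$. Positive weights add up to exactly $8m$ only if they are the two weights of one edge.

If $S$ contains an edge, its expected penalty is at least $M$, so $f(S)<0$.

If $S$ is independent, every overloading outcome has total weight at least $8m+1$, and hence probability at most $M^{-16m-2}$. There are at most $n^n$ outcomes, so the expected penalty is at most $n^{n+1}/M=\frac14$. Thus $f(S)$ is within $\frac14$ of $|S|$.

The proposition follows because it is NP-hard to approximate the maximum independent set with ratio $n^{-1+\epsilon}$, for every $\epsilon>0$ [17]. □

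## 7. Conclusion

Independence and on-off weights do not make the Two-Stage Knapsack problem easy to approximate. With unrestricted penalties it is NP-hard within almost polynomial factors. If P ≠ NP and the Sliding Scale Conjecture holds, its best polynomial-time ratio is $n^{-\Theta(1)}$. The difficulty depends on the exactness of the capacity: any fixed relative enlargement permits a constant ratio, whereas an inverse polynomial enlargement leaves the lower bounds in place.

We leave two questions open. The first is whether a polynomial lower bound follows from P ≠ NP alone. For this it would suffice to prove polynomial hardness of the independent set problem on graphs represented as in Proposition 3.1. The second is whether the constant ratio for an enlarged capacity can be improved to an approximation scheme for arbitrary penalties.
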